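# The Sample Cost of Softmax Response under Bounded Intra-class Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) motivate reducing the intra-class variance $V$ of features by a generalization bound for selective classification that does not involve the number of classes $k$. We determine what small intra-class variance can guarantee. We consider linear heads of Frobenius norm at most $B$ on fixed features, with unrestricted dimension and class means, and a fixed rejection cost $\lambda\le 1/2$. Let $\rho$ be a logit margin and $\tau=B^2V/\rho^2$.

Suppose the goal is to come within a small $\varepsilon$ of the best margin loss of a head that rejects by Softmax Response (SR). For $\rho\ge\ln k$, the number of samples that is necessary and sufficient is
$$\Theta\big((k+k\min\{\tau,k\}+\tau\ln k)/\varepsilon^2\big).$$
The lower bound applies to every learner. For smaller $\rho$, it holds with $B^2V/(\rho+\ln k)^2$ in place of $\tau$.

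If heads instead reject by their largest logit, the sample complexity is $(k+\tau)/\varepsilon^2$ up to logarithms, and this many samples also suffice for ordinary classification. Learning to abstain as well as SR can thus cost nearly $k$ times more than learning to classify. We also show that the bound of Wu et al., read uniformly over the last layer, is false.

## 1. Introduction

A selective classifier abstains when its confidence is low. The usual confidence function is SR, the largest softmax probability (Geifman & El-Yaniv, 2017). Wu et al. (2024) proposed improving such classifiers at the feature layer. Their Theorem 4.1 bounds the generalization gap by a quantity of order $\sqrt{(V+\ln m)/m}$ for $m$ samples and fixed margins. Their method, CCL-SC, accordingly reduces $V$ and rejects by SR. How much can any guarantee of this kind promise?

On class $y$ with mean $\mu_y$, the logits of a head $W$ are $W\mu_y+W(z-\mu_y)$. The variance controls the second summand, but leaves the $k^2$ entries of the vectors $W\mu_y$ free. Under SR these entries matter, because a distant class can force an abstention without ever being predicted. Under max-logit rejection, a distant class changes the output only by becoming the prediction. That prediction is usually wrong, so a learner can largely ignore distant classes.

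We turn this difference into three results.

- **The minimax rate for SR** (Theorem 1). The bounds match up to constants for fixed $\lambda\le1/2$ and $\rho\ge\ln k$.
- **A separation** (Theorem 2). Max-logit rejection and ordinary classification need only $k+\tau$ samples, up to logarithms and the factor $\varepsilon^{-2}$. At $\tau=k$ and $\rho=\ln k$, SR needs order $k^2$.
- **A valid generalization bound** (Theorem 3). It replaces the bound of Wu et al., which Proposition 4 refutes. It assumes only a second moment and has no factor $\ln m$.

## 2. Related Work

### 2.1 Selective Classification

The fixed-cost formulation is due to Chow (1970). Jiang (2026) determines its minimax rates for realizable binary problems. Cattelan & Silva (2023) compare SR, max-logit and other confidence functions empirically. We are not aware of an earlier separation between the sample complexities of these two functions. That a multiclass learner can beat uniform convergence was shown by Daniely et al. (2015).

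### 2.2 Margin Bounds and Feature Variance

Larsen & Schalburg (2025) give tight margin bounds for halfspaces. For Frobenius-bounded multiclass heads, Lei et al. (2019) obtain bounds with logarithmic factors in $k$ and $m$. Attias & Kontorovich (2021) bound the fat-shattering dimension of $k$-fold maxima of bounded affine functions, at the cost of a factor $\ln k$. These results use the radius of the data. The class-sensitive bounds of Zhu et al. (2026) use the norms of the class means together with the variances. Galanti et al. (2022) bound the error of the nearest-mean classifier by the variance relative to the distances between means. Our bounds involve neither the norms of the means nor their distances.

Our proofs borrow several ideas. Building covers from Perceptron updates follows Zhang (2002). Sharing one norm budget among scales is in the spirit of Talagrand's ellipsoid theorem. The learner in Section 5 uses sample compression (Littlestone & Warmuth, 1986). The lower bounds use Assouad's method, and their $\tau\ln k$ term uses the biclique cover of Lupanov (1956).

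## 3. Selective Classification Problem

Let $\mathcal D$ be a distribution of features and labels $(z,y)\in\mathbb R^d\times[k]$, where $k\ge2$ and $d$ is arbitrary. With $\mu_y=\mathbb E[z\mid y]$, its intra-class variance is $\mathbb E\|z-\mu_y\|^2$. For balanced classes this is the quantity used by Wu et al. In our lower bounds, every class that occurs has variance at most $V$ individually.

A *head* consists of logits $s=Wz+b$ with $\|W\|_F\le B$, and a threshold $\theta\in\mathbb R$. The acceptance margin of class $j$ is
$$
a_j=\begin{cases}
s_j-\max\big\{\max_{i\ne j}s_i,\ \theta+\ln\sum_{i\ne j}e^{s_i}\big\}&\text{for SR},\\[2pt]
s_j-\max\big\{\max_{i\ne j}s_i,\ \theta\big\}&\text{for max-logit (ML)}.
\end{cases}
$$
The head outputs a class with $a_j\ge0$ if there is one, and abstains otherwise. For SR, this means accepting when the largest softmax probability is at least $h=1/(1+e^{-\theta})$.

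The loss $L_0$ is $0$ for a correct output, $\lambda\in(0,1]$ for an abstention, and $1$ for an error. For $\rho>0$, the margin loss is
$$
L_\rho=\lambda\, I[a_y\le\rho]+(1-\lambda)\,I\big[\max_{j\ne y}a_j\ge-\rho\big]\ \ge\ L_0 .
$$
It equals $0$ if the true label is accepted with margin $\rho$, and $1$ if a wrong label is within $\rho$ of acceptance. Otherwise it equals $\lambda$.

A *learner* knows $k,B,V,\rho,\lambda$. It maps $S\sim\mathcal D^m$, possibly at random, to any function $\mathbb R^d\to[k]\cup\{\text{abstain}\}$. For $g\in\{\mathrm{SR},\mathrm{ML}\}$, define
$$
\mathcal E_g(m)=\inf_{\text{learner}}\ \sup_{\mathcal D}\Big(\mathbb E\,\mathbb E_{\mathcal D}[L_0(\text{learner})]-\inf_{g\text{-heads}}\mathbb E_{\mathcal D}[L_\rho]\Big).
$$
The supremum is over all dimensions and all distributions of intra-class variance at most $V$. Throughout, $B,V>0$, and $c,C>0$ denote absolute constants.

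## 4. Theoretical Analysis

Put
$$
\tau=\frac{B^2V}{\rho^2},\qquad \tilde\tau=\frac{B^2V}{(\rho+\ln k)^2},\qquad \Phi(k,\tau)=k+k\min\{\tau,k\}+\tau\ln k .
$$

**Theorem 1.** *For all $k\ge2$, $m\ge1$, $\rho>0$ and $\lambda\in(0,1/2]$,*
$$
c\min\Big\{\lambda,\sqrt{\lambda\,\Phi(k,\tilde\tau)/m}\Big\}\le\mathcal E_{\rm SR}(m)\le C\sqrt{\Phi(k,\tau)/m}.
$$
*The lower bound needs only heads with $b=0$ and $\theta=2\rho$.*

**Theorem 2.** *For the same parameters,*
$$
c\min\Big\{\lambda,\sqrt{\lambda(k+\tau)/m}\Big\}\le\mathcal E_{\rm ML}(m)\le C\ln(km)\sqrt{(k+\tau)/m}.
$$
*The upper bound holds for all $\lambda\in(0,1]$.*

Ordinary classification is the case $\lambda=1$, $\theta\to-\infty$ of Theorem 2. There $L_\rho$ is the usual multiclass margin loss, and an abstention can be replaced by any label.

If $\rho\ge\ln k$, then $\tilde\tau\ge\tau/4$. For fixed $\lambda\le1/2$ and $\varepsilon\le c\lambda$, the sample complexity is therefore $\varepsilon^{-2}$ times the following.

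| Range of $\tau$ | SR, up to constants | ML, up to logarithms |
|---|---|---|
| $\tau\le1$ | $k$ | $k$ |
| $1\le\tau\le k$ | $k\tau$ | $k$ |
| $k\le\tau\le k^2/\ln k$ | $k^2$ | $\tau$ |
| $\tau\ge k^2/\ln k$ | $\tau\ln k$ | $\tau$ |

For SR, reducing the variance improves the worst-case rate in the second and fourth ranges only. The separation also survives at a constant margin. With $\rho=1$, so that $h\approx0.88$, and $\tau=k$, SR needs order $k^2/\ln^2k$ samples at least. These statements compare the difficulty of matching two benchmarks. They do not say that max-logit has the smaller risk.

The upper bound in Theorem 1 comes from the next result.

**Theorem 3.** *Let $\lambda\in(0,1]$, and let $\mathcal D$ have intra-class variance at most $V$. Let $\Gamma(S)$ be the supremum of $\mathbb E_{\mathcal D}[L_0]-\mathbb E_S[L_\rho]$ over all SR heads, including all biases and thresholds. Then $\mathbb E\,\Gamma\le C\sqrt{\Phi(k,\tau)/m}$. Moreover, with probability at least $1-\delta$,*
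$$\Gamma\le C\sqrt{\big(\Phi(k,\tau)+\ln(1/\delta)\big)/m}.$$

A minimizer of $\mathbb E_S[L_\rho]$ has expected excess loss at most $\mathbb E\,\Gamma$. This proves the upper bound of Theorem 1. Conversely, Theorem 1 shows that the bound on $\mathbb E\,\Gamma$, capped at $1$, is optimal for fixed $\lambda\le1/2$ and $\rho\ge\ln k$.

Theorem 4.1 of Wu et al. instead asserts
$$
\mathbb E_{\mathcal D}[L_0]\le\mathbb E_S[L_{\rm MH}]+4\sqrt{\frac{V/\tilde\rho^{\,2}+4/\|W\|^2+\ln(6m/\delta)}{m}}.\tag{1}
$$
Here $L_{\rm MH}=\max\{0,\ 1+\frac\alpha2(g/\rho_2-\gamma/\rho_1),\ \lambda(1-\beta g/\rho_2)\}$, where $g$ is the confidence and $\gamma$ is the margin in softmax probability. Also $\tilde\rho=\min\{\rho_1/(4\alpha),\rho_2/(4\beta\lambda+2\alpha)\}$. To apply to a trained head, (1) must hold uniformly over $W$.

**Proposition 4.** *Use SR with $h=1/2$, and take $\lambda\le1$, $\alpha=\beta=1$, $\rho_1=0.1$, $\rho_2=0.4$. For each $k\ge2$ there is a balanced distribution with intra-class variance at most $1$ and the following property. For every sample of size $m=k(k-1)/2$, some head with $\|W\|_2\ge1$ and $\|W\|_F^2\le12k\ln^2(9k)$ has $\mathbb E_S[L_{\rm MH}]=0$ and $\mathbb E_{\mathcal D}[L_0]\ge1/2$.*

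For fixed $\delta$, the right side of (1) then tends to zero as $k\to\infty$. It still does so if $V$ is multiplied by $\|W\|_F^2$, so restoring scale invariance does not repair (1). The problematic step in its proof bounds the between-class scatter from above by a margin.

All proofs are in Appendix B.

## 5. A Learner for Max-Logit Rejection

We describe the learner behind Theorem 2, and make no claim about its running time. Assume $m\ge k+\tau$, since the bound is otherwise trivial. Put $J=\lceil\log_{16}(m/(k+\tau))\rceil$.

### 5.1 Anchors and Scales

For each observed class $u$, let the anchor $o_u$ be the training point of class $u$ nearest to the sample mean of that class. The bias–variance identity gives
$$\sum_i\|z_i-o_{y_i}\|^2\le2\sum_i\|z_i-\mu_{y_i}\|^2.\tag{2}$$
The *scale* of class $u$ at $z$ is the least integer $j\ge0$ with $\|z-o_u\|\le2^j\sqrt V$.

### 5.2 Training over Compressed Rules

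A *rule* consists of:

- a vector $\beta\in\mathbb R^k$;
- for each $0\le j\le J$, a matrix $W^{(j)}$ built from zero in at most $4^{j+1}\tau$ steps, each of which adds $\pm\rho(z_i-o_u)/(2\cdot4^jV)$ to row $u$ for some $i,u$;
- a cutoff $j^*\in\{0,\dots,J\}$.

At $z$, the candidates are the observed classes of scale at most $j^*$. A candidate $u$ of scale $j$ has score $\beta_u+\langle W^{(j)}_u,z-o_u\rangle$. The rule outputs the best candidate, breaking ties by index, if its score is nonnegative. Otherwise, or if there is no candidate, it abstains. The learner returns a rule minimizing $\mathbb E_S[L_0]$.

## 6. Conclusion

The worst-case value of small intra-class variance depends on the confidence function. For $1\le\tau\le k$ and $\rho\ge\ln k$, the number of classes multiplies $\tau$ under SR, but only adds to it under max-logit, up to logarithms. Our upper bounds require a feature map chosen independently of the sample. The exact SR rate for $\rho<\ln k$, the need for the logarithm in Theorem 2, and lower bounds for $\lambda>1/2$ remain open.

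## A. Table of Notations

| Sign | Description |
|---|---|
| $k,\ m$ | Numbers of classes and samples |
| $B,\ V$ | Bounds on $\Vert W\Vert_F$ and the intra-class variance |
| $\rho,\ \theta,\ \lambda$ | Logit margin, threshold, rejection cost |
| $a_j$ | Acceptance margin of class $j$ |
| $L_0,\ L_\rho$ | Selective loss and its margin version |
| $\tau,\ \tilde\tau,\ \Phi$ | Complexity parameters of Section 4 |

## B. Theorem Proofs

### B.1 Proof of Proposition 4

Let $e_1,\dots,e_k,f_1,\dots,f_k$ be orthonormal. Draw $(y,j)$ uniformly among pairs with $y\ne j$, and set $z=\sqrt k\,e_y+f_j$. The classes are balanced and have variance at most $1$.

Let $T$ be the set of pairs absent from the sample. It contains at least half of all pairs. With $\Delta=2\ln(9k)$, take $b=0$ and rows
$$
W_i=\Delta f_i+\frac{\Delta}{\sqrt k}\Big(\tfrac32e_i+\sum_{y:(y,i)\in T}e_y\Big).
$$
Then $\|W\|_2\ge\Delta$ and $\|W\|_F^2\le3k\Delta^2$.

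At the pair $(y,j)$, we have $s_y=3\Delta/2$ and $s_j=\Delta+\Delta I[(y,j)\in T]$. All other logits are at most $\Delta$. The winner therefore leads by at least $\ln(9k)$ and has probability at least $0.9$.

On $T$ the head accepts a wrong label, so $\mathbb E_{\mathcal D}[L_0]\ge1/2$. Off $T$ we have $g\ge0.9$ and $\gamma\ge0.8$, so $L_{\rm MH}=0$. The same holds if $g-h$ replaces $g$ in $L_{\rm MH}$. ∎

### B.2 The Lower Bounds in Theorems 1 and 2

Put $K=\lfloor k/2\rfloor$. An *$N$-design* is a set of $N$ distinct points, called atoms, with two properties.

1. Each atom is assigned to a cluster $u\in[K]$ and lies within $\sqrt V$ of that cluster's center.
2. For every set $T$ of atoms, some head has $\max_ja_j<-\rho$ on $T$, and $a_u>\rho$ at every atom outside $T$, where $u$ is the atom's cluster.

**Lemma B.1.** *If an $N$-design exists and $\lambda\le1/2$, then the minimax excess loss is at least $c\min\{\lambda,\sqrt{\lambda N/m}\}$.*

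*Proof.* Let $\epsilon=\min\{\lambda/2,\sqrt{\lambda N/m}/16\}$. Choose independent uniform signs $\chi_x$ for the atoms. Draw an atom $x$ uniformly. If its cluster is $u$, label it $u+K$ with probability $\lambda-\epsilon\chi_x$, and $u$ otherwise. Each class lies in one cluster, so its variance is at most $V$.

Take the head for $T=\{x:\chi_x=-1\}$. Its expected margin loss is $\lambda$ at atoms in $T$, and at most $\lambda-\epsilon$ elsewhere. Averaged over $\chi$, this is at most $\lambda-\epsilon/2$.

Now let $\bar\chi_x=\mathbb E[\chi_x\mid S]$. Given $S$, the costs at $x$ are:

- $\lambda-\epsilon\bar\chi_x$ for predicting $u$;
- $1-\lambda+\epsilon\bar\chi_x$ for predicting $u+K$;
- $\lambda$ for abstaining, and $1$ for any other label.

All are at least $\lambda-\epsilon|\bar\chi_x|$.

The quantity $\mathbb E|\bar\chi_x|$ is the total variation distance between the laws of $S$ given $\chi_x=1$ and $\chi_x=-1$. With the other signs fixed, the Kullback–Leibler divergence between these laws is at most
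$$\frac mN\cdot\frac{4\epsilon^2}{(\lambda+\epsilon)(1-\lambda-\epsilon)}\le\frac{16m\epsilon^2}{N\lambda}\le\frac1{16}.$$
Pinsker's inequality and convexity give $\mathbb E|\bar\chi_x|\le1/4$. Thus every learner has average excess loss at least $\epsilon/4$. ∎

In all designs below, cluster $u$ has center $\Lambda e_u$, where the $e_u$ are orthonormal. Atoms differ from their centers in directions orthogonal to all $e_u$.

Setting $We_u=b_u/\Lambda$ adds any desired *offset* vector $b_u\in\mathbb R^k$ to the logits throughout cluster $u$. Our offsets are bounded independently of $T$ and $\Lambda$. For large $\Lambda$, they therefore use at most $B^2/2$ of the budget for $\|W\|_F^2$. No bias is needed.

**Designs for SR.** Put $\theta=2\rho$ and $\Delta=4\rho+\ln k$. It suffices to arrange, at each atom of cluster $u$,
$$
s_u=0,\qquad \max_{j\ne u}s_j=0\ \text{ on }T,\qquad \max_{j\ne u}s_j\le-\Delta\ \text{ off }T.\tag{3}
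$$
On $T$, two logits then share the maximum, so every $a_j\le-2\rho$. Off $T$, we have $a_u\ge\Delta-\ln k-2\rho=2\rho$.

We use orthogonal vectors $f$ of length $\sqrt{V/2}$. To *connect* $f$ to class $j$ means to add $2\Delta f/V$ to row $j$. This raises $s_j$ by $\Delta$ at atoms containing $f$, and costs $2\Delta^2/V$. The remaining budget allows $\lfloor E\rfloor$ connections, where
$$E=B^2V/(4\Delta^2)\ge\tilde\tau/64.$$
We always set $b_{u,u}=0$. Every offset not otherwise specified equals $-2\Delta$.

*(i) $N=K$.* Use the centers as atoms. Set $b_{u,K+1}=0$ if atom $u$ is in $T$.

*(ii) $N=Kq$, where $q=\min\{K,\lfloor E\rfloor\}$ and $E\ge1$.* Use atoms $\Lambda e_u+f_j$ for $u\in[K]$ and $j\in[q]$. Connect $f_j$ to class $K+j$. Set $b_{u,K+j}=-\Delta$ if $(u,j)\in T$. At atom $(u,j)$, logit $K+j$ is $0$ on $T$ and $-\Delta$ off $T$. All other competitors are at most $-\Delta$.

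*(iii) $N=qp$, where $q=\lfloor\log_2(K+1)\rfloor$, $E\ge2(qK+1)$ and $p=\lfloor E\rfloor-qK\ge E/2$.* Use atoms $\Lambda e_1+f_a+f'_i$ for $a\in[q]$ and $i\in[p]$. Give each nonempty $A\subseteq[q]$ its own class in $\{K+1,\dots,2K\}$, and connect $f_a$ to that class for all $a\in A$. Connect $f'_i$ to the class of $A_i=\{a:(a,i)\in T\}$ if this set is nonempty. There are at most $qK+p$ connections. At $(a,i)$, the class of $A$ has logit $0$ when $a\in A=A_i$, and at most $-\Delta$ otherwise.

Each construction satisfies (3). If the condition on $E$ in (iii) fails, then with $q$ as in (iii), the inequalities $q\le K$ and $q^2\le2K$ give $qE\le8K\min\{K,E\}$. So in every case one of the designs has
$$N\ge c\big(K+K\min\{K,E\}+E\ln k\big)\ge c'\Phi(k,\tilde\tau).$$
Lemma B.1 gives the lower bound of Theorem 1.

**Designs for ML.** Take $\theta=0$. In cluster $u$, set all logits other than $s_u$ to $-4\rho$. It suffices to make $s_u=-2\rho$ on $T$ and $s_u=2\rho$ off $T$.

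Offsets achieve this on the $K$ centers. Alternatively, take $\lfloor\tau/8\rfloor$ atoms $\Lambda e_1+\sqrt V f_i$ with orthonormal $f_i$, and weights $\pm2\rho/\sqrt V$ in row $1$. These weights cost at most $B^2/2$. The larger of the two designs has $N\ge c(k+\tau)$, which gives the lower bound of Theorem 2. ∎

### B.3 Proof of Theorem 3

Both upper bounds use the following **Perceptron step**. Suppose $\|x\|\le R$ and $|\langle W_j-\hat W_j,x\rangle|>\delta$. Adding $\pm\delta x/R^2$ to $\hat W_j$, with the sign of that inner product, decreases $\|W-\hat W\|_F^2$ by at least $\delta^2/R^2$. This follows by expanding the square.

Let $M(s,\theta,y)$ denote either $a_y$ or $-\max_{j\ne y}a_j$. Both are $2$-Lipschitz in $s$ for the sup norm. The loss $L_\rho$ is a convex combination of the two indicators $I[M\le\rho]$, and $L_0$ is at most the same combination of the indicators $I[M\le0]$. It therefore suffices to treat one function $M$.

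**Lemma B.2.** *Fix $y$, $\alpha\ge0$, and vectors $x_1,\dots,x_n\in\mathbb R^k$ supported on a common set $R$ of $r$ coordinates. The family of sets $\{i:M(b+x_i,\theta,y)\le\alpha\}$, for $b\in\mathbb R^k$ and $\theta\in\mathbb R$, has VC dimension at most $C(r+1)$.*

*Proof.* Coordinates outside $R\cup\{y\}$ can be permuted without changing $M$. If there are any, we may thus assume that a fixed one, $j_0$, has the largest $b_j$ among them. Let $H$ consist of $R\setminus\{y\}$, together with $j_0$ if it exists. Let $j(i)$ be the smallest maximizer of $b_j+x_{ij}$ over $H$. It is a largest competitor of $y$.

We claim that the map $i\mapsto j(i)$ is determined by how often it takes each value. Suppose $b,b'$ give maps $j,j'$ with the same counts. Summing the inequalities
$$b_{j(i)}+x_{i,j(i)}\ge b_{j'(i)}+x_{i,j'(i)}$$
cancels the $b$ terms. The same holds for $b'$ with the roles reversed, so all these inequalities are equalities. The tie rule then gives $j=j'$. Hence there are at most $\binom{n+r}{r}$ maps.

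Fix one map, and write $s=b+x_i$ and $j=j(i)$. Then $a_y\le\alpha$ holds exactly when
$$e^{s_y}\le e^{\alpha+s_j}\quad\text{or}\quad e^{s_y}\le e^{\alpha+\theta}\sum_{t\ne y}e^{s_t}.$$
Also $\max_{t\ne y}a_t=a_j$, and $a_j\ge-\alpha$ holds exactly when
$$e^{s_y}\le e^{\alpha+s_j}\quad\text{and}\quad e^{\theta}\sum_{t\ne j}e^{s_t}\le e^{\alpha+s_j}.$$
These inequalities are linear in at most $D=2r+5$ parameters. The parameters are $e^{b_t}$ and $e^{\theta+b_t}$ for $t\in H\cup\{y\}$, and $\sum_{t\notin H\cup\{y\}}e^{\theta+b_t}$.

By Sauer's lemma, any $n\ge D$ points admit at most $\binom{n+r}{r}(en/D)^{2D}\le(2en/D)^{3D}$ patterns. This is less than $2^n$ once $n\ge CD$. ∎

We also use Haussler's (1995) theorem. A set family of VC dimension $D$ has an $\eta$-cover in normalized Hamming distance of size at most $e(D+1)(2e/\eta)^D$, for $0<\eta\le1$.

**Symmetrization.** Introduce an independent sample $S'$ of size $m$, and condition on the $m$ unordered pairs of corresponding points. Call the $n=2m$ points $(z_i,y_i)$. Put $\sigma_i=1$ for points in $S'$ and $\sigma_i=-1$ for points in $S$. The pairs are swapped independently, so $\mathbb E e^{\langle\sigma,v\rangle}\le e^{\|v\|^2}$ for every fixed $v$.

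**Lemma B.3.** *Let messages $\omega$ in a countable set have lengths with $\sum_\omega e^{-\operatorname{len}(\omega)}\le1$, and fixed vectors $v(\omega)$ with $\|v(\omega)\|^2\le\nu$. Then any random message, even one depending on $\sigma$, satisfies*
$$\mathbb E\langle\sigma,v(\omega)\rangle\le2\sqrt{\nu\,\mathbb E\operatorname{len}(\omega)}.$$

*Proof.* For $t>0$, Jensen's inequality gives
$$\exp\mathbb E\big[t\langle\sigma,v(\omega)\rangle-\operatorname{len}(\omega)\big]\le\sum_{\omega'}e^{-\operatorname{len}(\omega')}\,\mathbb E e^{t\langle\sigma,v(\omega')\rangle}\le e^{t^2\nu}.$$
Take logarithms and optimize $t$. ∎

For each $\sigma$, choose a head maximizing $\sum_{S'}I[M\le0]-\sum_SI[M\le\rho]$. Write $M(i)$ for its margin at point $i$. We will construct $\psi\in\{0,1\}^n$ with
$$I[M(i)\le0]\le\psi(i)\le I[M(i)\le\rho]\quad\text{for all }i.\tag{4}$$
The maximized quantity is then at most $\langle\sigma,\psi\rangle$.

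Let $\xi_i=z_i-\mu_{y_i}$, $\hat V=\frac1n\sum_i\|\xi_i\|^2$ and $\hat\tau=B^2\hat V/\rho^2$. If $\hat V=0$, use any positive value and let it tend to zero. The logits at point $i$ are $b_{y_i}+W\xi_i$, where $b_y=W\mu_y+b$.

Put $i$ in group $I_j$ if $j\ge0$ is the least integer with $\|\xi_i\|^2\le4^j\hat V$. The group sizes $n_j$ satisfy
$$\sum_j4^jn_j\le5n.\tag{5}$$
For $l\ge0$, define
$$\delta_l=\rho2^{-l}/12,\qquad \alpha_l=6\delta_l,\qquad \eta_l=64^{-l}.$$
Let $\bar l$ be the least integer with $\eta_{\bar l}n<1$. There is a *stage* $(j,l)$ for every nonempty $I_j$ and every $0\le l\le\bar l$. We run the stages in a fixed order of nondecreasing *time* $j+2l$. They share one matrix $\hat W$, initially zero.

**Step 1: approximating $W$.** Each stage has its own stream of independent uniform indices from $I_j$, independent of $\sigma$.

As long as more than $\eta_ln_j$ indices in $I_j$ satisfy $\|(W-\hat W)\xi_i\|_\infty>\delta_l$, read the stream until such an index appears. Then make a Perceptron step on an offending row, with $\delta=\delta_l$ and $R^2=4^j\hat V$.

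Let $T_{j,l}$ be the number of steps in the stage. All stages decrease the same potential $\|W-\hat W\|_F^2$, which starts at no more than $B^2$. Hence
$$\sum_{j,l}4^{-j-l}T_{j,l}\le144\hat\tau.\tag{6}$$

Record each step by a continuation bit, the waiting time $G$, the row, and the sign. End each stage with a stop bit. Give $G$ the length $\ln(2G^2)$, which is allowed because $\sum_G1/(2G^2)<1$. Given the past, $\mathbb EG\le64^l$. Each step thus has conditional expected length at most $\ln(8k)+9l$.

Let $K_t$ be the total record length, and $N_t$ the total number of steps, over stages of time at most $t$. There are at most $(t+1)^2$ such stages. By (6),
$$
\sum_t4^{-t}\,\mathbb EK_t\le C+\tfrac43\,\mathbb E\sum_{j,l}4^{-j-2l}T_{j,l}\big(\ln(8k)+9l\big)\le C(1+\hat\tau\ln k).
$$
Likewise, $\sum_t4^{-t}\min\{k,N_t\}\le C\min\{k,\hat\tau\}$. Setting $A_t=\mathbb E[K_t+k+k\min\{k,N_t\}]$, we obtain
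$$\sum_t4^{-t}A_t\le C\,\Phi(k,\hat\tau).\tag{7}$$

**Step 2: describing the effect of the offsets.** At the end of stage $(j,l)$, define for $i\in I_j$
$$M_l(i)=M(b_{y_i}+\hat W\xi_i,\theta,y_i).$$
The matrix $\hat W$ has at most $\min\{k,N_{j+2l}\}$ nonzero rows.

For each class, consider the patterns $I[M_l\le\alpha_l]$ and $I[M_l\le\rho-\alpha_l]$ on the points of that class in $I_j$. By Lemma B.2 and Haussler's theorem, each lies within distance $\eta_l$ of a member of a cover that is determined by the stage, the class and $\hat W$. Choose such members, and combine them over the classes into vectors $p_l$ and $q_l$ on $I_j$. Naming them takes total length at most
$$C(l+1)\,k\,\big(1+\min\{k,N_{j+2l}\}\big).$$

Call $i$ *good at level $l$* if $|M_l(i)-M(i)|\le2\delta_l$ and both $p_l(i)$ and $q_l(i)$ equal the true patterns. At most $3\eta_ln_j$ indices of $I_j$ are not good. At level $\bar l$, all indices are good.

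**Step 3: constructing $\psi$.** On each group, start with $\psi_{-1}=0$ and set
$$
\psi_l(i)=\begin{cases}1&\text{if }p_l(i)=1,\\0&\text{if }p_l(i)=q_l(i)=0,\\\psi_{l-1}(i)&\text{otherwise.}\end{cases}
$$
Since $2\delta_l\le\alpha_l\le\rho/2$, the vector $\psi=\psi_{\bar l}$ satisfies (4).

Suppose $i$ is good at levels $l-1$ and $l$. Then
$$|M_l(i)-M_{l-1}(i)|\le6\delta_l=\alpha_{l-1}-\alpha_l.$$
So $p_l(i)=1$ implies $p_{l-1}(i)=1$, and $q_l(i)=0$ implies $p_{l-1}(i)=q_{l-1}(i)=0$. In all cases $\psi_l(i)=\psi_{l-1}(i)$.

The increment $\psi_l-\psi_{l-1}$ on $I_j$ therefore has squared norm at most $195\eta_ln_j$. This bound also holds for $l=0$.

**Step 4: summing the increments.** Given the streams, this increment is determined by two things: the Step 1 records up to time $j+2l$, and the Step 2 names from stages $(j,0),\dots,(j,l)$. Together they form a message of expected length at most $C(l+1)^2A_{j+2l}$.

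The lengths satisfy the hypothesis of Lemma B.3, because they do so for each symbol given the preceding ones. Messages that are never sent may be assigned the zero vector.

Apply Lemma B.3 conditionally on the streams, and average using Jensen's inequality. Then use Cauchy–Schwarz with (5) and (7):
$$
\begin{aligned}
\mathbb E\langle\sigma,\psi\rangle&\le C\sum_l(l+1)8^{-l}\sum_j\sqrt{n_jA_{j+2l}}\\
&\le C\sum_l(l+1)8^{-l}\Big(\sum_j4^jn_j\Big)^{1/2}\Big(16^l\sum_t4^{-t}A_t\Big)^{1/2}\\
&\le C\sqrt{n\,\Phi(k,\hat\tau)}.
\end{aligned}
$$
Divide by $m$ and average over the double sample. Since $\mathbb E\hat\tau\le\tau$ and $\sqrt{\Phi(k,\cdot)}$ is increasing and concave, the bound on $\mathbb E\,\Gamma$ follows.

Changing one training point changes $\Gamma$ by at most $1/m$. McDiarmid's inequality gives the high-probability statement. ∎

### B.4 The Upper Bound in Theorem 2

Write $\kappa=k+\tau$, so that $\sqrt{m/\kappa}\le4^J\le4\sqrt{m/\kappa}$. Let $q_j$ be the fraction of training points whose own label has scale greater than $j$. Put $q_{-1}=1$ and $A=\sum_{j\ge0}4^jq_{j-1}$.

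For any $x$, we have $\sum_{j\ge0}4^jI[\|x\|^2>4^jV]\le\frac43\|x\|^2/V$. Together with (2), this gives $\mathbb EA\le12$.

**Step 1: some rule matches any head.** Fix an ML head, and set $\beta_u=s_u(o_u)-\theta$. For each $j\le J$, start from $W^{(j)}=0$. Make Perceptron steps with $\delta=\rho/2$ and $R^2=4^jV$ on those vectors $z_i-o_u$ for which $u$ has scale $j$ at $z_i$. This stops within $4^{j+1}\tau$ steps. With cutoff $J$, every candidate's score at every training point is then within $\rho/2$ of $s_u(z_i)-\theta$.

Consider a training point whose label $y$ is a candidate. If $a_y>\rho$, the rule outputs $y$. If the rule outputs $u\ne y$, then $s_u\ge s_y-\rho$ and $s_u\ge\theta-\rho/2$. The head's largest wrong logit then has acceptance margin at least $-\rho$, so $L_\rho=1$.

Thus the rule's loss is at most $L_\rho$ at such points. The empirical minimizer therefore satisfies
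$$
\mathbb E_S[L_0]\le\mathbb E_S[L_\rho(\text{head})]+q_J,\qquad q_J\le4^{-J}A\le A\sqrt{\kappa/m}.\tag{8}
$$

**Step 2: large scales change few losses.** Let $j^*$ be the cutoff of the selected rule. For $j\le j^*$, let $\ell_j$ be the loss of the same rule with cutoff $j$.

Raising the cutoff either leaves the output unchanged or replaces it by a newly admitted class. Hence $\ell_j\le\ell_{j^*}$ at every point whose label has scale at most $j$. This gives $\mathbb E_S(\ell_j-\ell_{j^*})_+\le q_j$.

Empirical optimality gives $\mathbb E_S(\ell_j-\ell_{j^*})\ge0$. Consequently $\mathbb E_S|\ell_j-\ell_{j^*}|\le2q_j$. With $\ell_{-1}=0$ and $v_j=\ell_j-\ell_{j-1}$, we conclude that
$$\mathbb E_S|v_j|\le4q_{j-1}\qquad(0\le j\le j^*).\tag{9}$$

**Step 3: generalization at each scale.** Condition on a double sample as in B.3. Consider all rules whose anchors and steps use any of its $2m$ points. This family does not depend on the swaps.

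The vector $v_j$ is determined by:

- the anchors, with at most $(2m+1)^k$ choices;
- the steps at scales up to $j$, with at most $(4mk+1)^{C4^j\tau}$ choices;
- the signs of at most $2mk^2$ affine functions of $\beta\in\mathbb R^k$, with at most $(4mk^2+1)^k$ patterns.

So the logarithm of the number of possible vectors $v_j$ is at most $C4^j\kappa\ln(km)$.

Put $d_j=C'4^j\kappa\ln(km)$ for a large absolute constant $C'$. Apply Hoeffding's inequality over the swaps and take a union bound. With probability at least $1-1/m$, for all $j\le J$ and all such vectors $v$ at scale $j$, both $\langle\sigma,v\rangle$ and $\langle\sigma,|v|\rangle$ are at most $2\sqrt{d_j\|v\|_1}$.

The second bound implies $\sqrt{\|v\|_1}\le\sqrt{2m\,\mathbb E_S|v|}+2\sqrt{d_j}$. Substituting this into the first gives
$$
(\mathbb E_{S'}-\mathbb E_S)\,v\le2\sqrt{2d_j\,\mathbb E_S|v|/m}+4d_j/m.
$$
Apply this to $v_0,\dots,v_{j^*}$, and use (9) and Cauchy–Schwarz:
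$$
(\mathbb E_{S'}-\mathbb E_S)\,\ell_{j^*}\le C\sqrt{\frac{(J+1)A\kappa\ln(km)}m}+C\,\frac{4^J\kappa\ln(km)}m.
$$
Now take expectations. We have $J+1\le C\ln(km)$, $\mathbb EA\le12$ and $4^J\le4\sqrt{m/\kappa}$, and the exceptional event contributes at most $1/m$. The expected generalization gap is therefore at most $C\ln(km)\sqrt{\kappa/m}$. Combining this with (8) and taking the infimum over heads proves the theorem. ∎
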